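# Exact convergence rates for Gaussian guiding of conditioned chemical reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a chemical reaction process of which linear combinations are observed without error at finitely many times. The likelihood can be estimated by steering $N$ paths towards the data with a Gaussian approximation to Doob's $h$-function and averaging their weights. We show that this estimator, although unbiased, falls short of the likelihood by the fraction $(\kappa+o(1))/\log\log N$ with probability tending to one. The constant $\kappa$ is explicit. If the Gaussian covariance matches that of the conditioned process, it is half the number of scalar observations. We also determine how much resampling can help: over all particle schemes that simulate $M$ guided reactions, the smallest mean relative error is $(2\kappa+o(1))/\log M$.

**Keywords:** chemical reaction processes, guided process, importance sampling, sequential Monte Carlo.

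## 1. Introduction

Stochastic reaction networks describe molecule counts in cells, epidemics and interacting populations. Fitting them to data recorded at discrete times calls for paths that agree with the data. Guided processes supply such paths, together with weights that correct for the guiding. This paper determines how many weighted paths are needed.

### 1.1. Guided chemical reaction processes

A chemical reaction process $X$ starts at $x_0$ and jumps from $x$ to $x+\xi_\ell$ at rate $\lambda_\ell(x)$, where $\ell$ runs over a set $\mathcal R$ of reactions. The data are $v_k=L_kX(t_k)$ at times $0<t_1<\dots<t_n=T$. Conditioning on them multiplies the rates by $h(t,x+\xi_\ell)/h(t,x)$, where $h(t,x)$ is the probability of the remaining data given $X(t)=x$. A guided process uses a tractable function $g$ instead of $h$.

For a single observation $v=LX(T)$, Corstanje & van der Meulen (2023) propose

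$$g_\varepsilon(t,x)=\exp\left(-\frac{(v-Lx)'(LaL')^{-1}(v-Lx)}{2(\varepsilon+T-t)}\right),\tag{1.1}$$

with $a$ a covariance matrix, and they extend it to several observations. Their experiments use $\varepsilon=10^{-5}$. For $\varepsilon=0$ they give a condition under which almost every guided path meets the data, so that the guided law $\mathbb P^g$ and the conditioned law $\mathbb P^h$ are equivalent.

### 1.2. Statistical problem

Let $p$ be the likelihood and $W=\mathrm d\mathbb P^h/\mathrm d\mathbb P^g$. The product $pW$ can be computed from a path. Independent guided paths $X^1,\dots,X^N$ therefore give the unbiased and consistent estimator

$$\hat p_N=\frac1N\sum_{i=1}^N pW(X^i).\tag{1.2}$$

We ask at what rate $\hat p_N$ converges, and how far the rate can be improved by resampling the paths while they are being simulated.

### 1.3. Approach: late reactions

With probability of order $s$, the conditioned process is still one reaction away from an observation when time $s$ remains. A guided process leaves such a state at a rate exponential in $1/s$, so it stays there with doubly exponentially small probability. A simulation therefore misses the paths whose last reaction comes late. We show that these paths account for the whole error to first order, and we find how late a reaction each method can reach.

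### 1.4. Related literature

Gaussian guiding functions for reaction networks were proposed by Fearnhead (2008) and Golightly & Sherlock (2019). Corstanje, van der Meulen & Schauer (2023) and Corstanje & van der Meulen (2023) study absolute continuity on path space. These papers compare efficiency by simulation, and we know of no earlier convergence rate for (1.2) with these guiding functions. That transition probabilities on graphs are polynomial rather than Gaussian at short times is well known; see Keller et al. (2016).

For general importance sampling, Chatterjee & Diaconis (2018) relate the required sample size to the law of $\log W$ under the target, and hence to the Kullback–Leibler divergence. Deligiannidis et al. (2026) obtain polynomial rates for importance sampling and the independence sampler when $W$ has a moment of order greater than one. In our setting with $\varepsilon=0$, the divergence and all these moments are infinite. The observation that averages of barely integrable variables can lie persistently below their mean goes back to Feller (1945). Section 4 uses the truncation argument familiar from this literature.

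General frameworks for resampling are given by Del Moral (2004) and Webber (2019). Le Fay et al. (2026) give complexity bounds for specific sequential Monte Carlo samplers. Guyader et al. (2011) show that a splitting algorithm estimates a probability $e^{-R}$ at cost of order $R^2$. The same square appears in our Lemma 5.3, as a lower bound valid for every selection rule. Its proof borrows the idea of the Hellinger process (Jacod & Shiryaev, 2003, Chapter IV).

### 1.5. Contribution

We treat multiple partial observations, finite or infinite state spaces, and a class of guiding functions that contains (1.1). For $\varepsilon=0$, one constant $\kappa$ governs all of the following.

| Method | Measure of error | Leading term |
|---|---|---|
| Estimator (1.2) | $1-\hat p_N/p$, in probability | $\kappa/\log\log N$ |
| Independence sampler, $N$ steps | total variation | $\kappa/\log\log N$ |
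| Best scheme with $N$ particles and $K$ stages | mean relative error | $\kappa/\log\min(N,K\log N)$ |
| Best scheme simulating $M$ reactions | mean relative error | $2\kappa/\log M$ |

The last two rows consist of matching upper and lower bounds. The lower bounds hold even if the resampling rule is adaptive and knows $h$. All rows hold whether or not $\mathbb P^g$ and $\mathbb P^h$ are equivalent. We also find the exact crossover in $\varepsilon$: to first order, a positive $\varepsilon$ has no effect on (1.2) until $\log\log N$ is of order $1/\varepsilon$.

### 1.6. Outline

Section 2 contains the assumptions and examples. Section 3 gives the tail of $W$. Simulation without and with resampling is treated in Sections 4 and 5. Section 6 concerns fixed $\varepsilon>0$ and includes a numerical example. A discussion follows, and the longer proofs are in the appendices.

### 1.7. Frequently used notation

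The state space is $\mathbb S\subseteq\mathbb Z_{\ge0}^d$, and $\mathbb P$ is the law of the unconditioned process. The matrix $L_k\in\mathbb R^{m_k\times d}$ has rank $m_k$, and $t_0=0$. We write

$$F_k=\{x\in\mathbb S:L_kx=v_k\},\qquad A_k=\{X(t_j)\in F_j\text{ for }1\le j\le k\}.$$

Thus $p=\mathbb P(A_n)$ and $\mathbb P^h=\mathbb P(\,\cdot\mid A_n)$. Further,

$$h_k(x)=\mathbb P\big(X(t_j)\in F_j\text{ for all }j>k\mid X(t_k)=x\big),$$

$\lambda=\sum_\ell\lambda_\ell$, and $X^*=\sup_{t\le T}|X(t)|$. The symbol $\propto$ means equality up to a factor that does not depend on the state. In a state $x$, only reactions with $\lambda_\ell(x)>0$ are considered.

## 2. Guided chemical reaction processes

**Assumption 2.1.** The set $\mathcal R$ is finite, the $\xi_\ell$ are nonzero, the rates do not depend on time, and

- (2.1a) $\lambda(x)$ is bounded by a polynomial in $|x|$;
- (2.1b) $X^*$ has finite moments of all orders under $\mathbb P$;
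- (2.1c) $p>0$.

Condition (2.1b) holds if, for some vector $c$ with positive entries, every reaction with $c'\xi_\ell>0$ has a rate of at most linear growth. Indeed, $c'X$ is then dominated by a linear birth process. This covers the death, gene expression and enzyme models of Corstanje & van der Meulen (2023), as well as the Lotka–Volterra and SIR models.

### 2.1. Guiding functions of Gaussian type

**Definition 2.2.** A family $g=g_\varepsilon$, with $\varepsilon$ ranging over a subset of $[0,1]$, is of *Gaussian type* if

$$g_\varepsilon(t,x)\propto\exp\left(-\frac{U_k(x)}{\varepsilon+t_k-t}+\rho_\varepsilon(t,x)\right),\qquad t\in[t_{k-1},t_k).$$

Here $U_k\ge0$ vanishes exactly on $F_k$, and $\rho_\varepsilon$ is continuous in $t$ on each of these intervals. Both $U_k$ and $|\rho_\varepsilon|$ are bounded by a polynomial in $|x|$, uniformly in $t$ and $\varepsilon$.

From now on Assumption 2.1 holds and $g$ is of Gaussian type. Set

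$$\alpha_\ell(t,x)=\frac{g(t,x+\xi_\ell)}{g(t,x)},\qquad\lambda^g(t,x)=\sum_\ell\lambda_\ell(x)\alpha_\ell(t,x).$$

Under $\mathbb P^g$, reaction $\ell$ has rate $\lambda_\ell\alpha_\ell$, and the process is killed if it explodes. For a path with reactions $\ell_j$ at times $\tau_j\in(s,t]$, put

$$w_{s,t}=\exp\left(\int_s^t\big[\lambda^g(\tau,X(\tau))-\lambda(X(\tau))\big]\,\mathrm d\tau\right)\prod_j\frac1{\alpha_{\ell_j}(\tau_j,X(\tau_j-))},$$

with $w_{s,t}=0$ after an explosion. Comparing the densities of the reaction times and types under the two laws gives

$$\mathbb E^g_{s,x}[w_{s,t}f]=\mathbb E_{s,x}\left[f\,;\ \int_s^t\lambda^g(\tau,X(\tau))\,\mathrm d\tau<\infty\right]\tag{2.1}$$

for every nonnegative function $f$ of the path on $[s,t]$ started at $x$.

On $A_n$ the path almost surely lies in $F_k$ just before $t_k$. For $x\in F_k$, the function $\lambda^g(\cdot,x)$ is bounded on $[t_{k-1},t_k)$. So the integral in (2.1) is finite on $A_n$, and

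$$W=p^{-1}w_{0,T}\mathbf 1_{A_n}.$$

This is the weight of Corstanje & van der Meulen (2023), in the product form of their equation (3.10).

### 2.2. Examples

**Example 2.3 (Scaled Brownian motion).** Let $\tilde X$ be a Brownian motion with covariance $a_k$ per unit time on $[t_{k-1},t_k)$, where $\Sigma_k=L_ka_kL_k'$ is positive definite. Let $V_j$ be $L_j\tilde X(t_j)$ plus independent $\mathcal N(0,\varepsilon\Sigma_j)$ noise. For $t\in[t_{k-1},t_k)$, let $g_\varepsilon(t,x)$ be the density of $(V_k,\dots,V_n)$ at $(v_k,\dots,v_n)$ given $\tilde X(t)=x$. This is the extension of (1.1) to several observations. It is of Gaussian type with

$$U_k(x)=\tfrac12(v_k-L_kx)'\Sigma_k^{-1}(v_k-L_kx).$$

To see this, put $s=t_k-t$. The density of $V_k$ at $v_k$ is proportional to $\exp(-U_k(x)/(\varepsilon+s))$. Given $V_k=v_k$, the vector $\tilde X(t_k)$ has mean

$$x+\frac{s}{s+\varepsilon}\,a_kL_k'\Sigma_k^{-1}(v_k-L_kx).$$

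Hence $(V_j)_{j>k}$ is conditionally Gaussian with mean $O(1+|x|)$. Its covariance does not depend on $x$, and it dominates the fixed positive definite covariance of $(L_j(\tilde X(t_j)-\tilde X(t_k)))_{j>k}$. Thus $\rho_\varepsilon=O(1+|x|^2)$.

**Example 2.4 (Chemical Langevin equation).** Let $n=1$ and $\varepsilon=0$. Put $s=T-t$ and $\Sigma(x)=\sum_\ell\lambda_\ell(x)L\xi_\ell(L\xi_\ell)'$. Fearnhead (2008) uses the normal density at $v$ with mean $Lx+s\sum_\ell\lambda_\ell(x)L\xi_\ell$ and covariance $s\Sigma(x)$. If $\Sigma(x)$ is uniformly positive definite, expanding the square shows that this is of Gaussian type with $U_1(x)=\frac12(v-Lx)'\Sigma(x)^{-1}(v-Lx)$.

For mass action rates, the linear noise approximation with restart of Golightly & Sherlock (2019) has mean $Lx+O(s)$ and covariance $s\Sigma(x)+O(s^2)$. If it is well defined, $\mathbb S$ is finite and every $\Sigma(x)$ is positive definite, it is of Gaussian type with the same $U_1$.

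## 3. The tail of the likelihood ratio

### 3.1. First ideas

We begin with a heuristic for $\varepsilon=0$. Let $x\notin F_k$ be one reaction away from $F_k$. The conditioned process is at $x$ at time $t_k-s$ with probability about $s\beta_k(x)$, where

$$\beta_k(x)=\frac1p\,\mathbb P(A_{k-1},X(t_k)=x)\sum_{\ell:\,x+\xi_\ell\in F_k}\lambda_\ell(x)h_k(x+\xi_\ell).\tag{3.1}$$

The guided rate at $x$ reaches about $e^y$ when $s=U_k(x)/y$. A path that waits this long has $\log W$ of roughly the size $e^y$. This suggests that $\mathbb P^h(\log W>e^y)$ is about $y^{-1}\sum_{k,x}\beta_k(x)U_k(x)$.

### 3.2. The tail theorem

With $\beta_k(x)$ defined by (3.1) for all $x\notin F_k$, set

$$\kappa(\theta)=\sum_{k=1}^n\sum_{x\notin F_k}\beta_k(x)\,(U_k(x)-\theta)^+,\qquad\kappa=\kappa(0).$$

The sum is finite by Assumption 2.1.

**Definition 3.1.** A path is *$y$-regular* on an interval if $\lambda^g(t,X(t))\le e^y$ for almost every $t$ in it, and every reaction $\ell$ fired in it, at time $t$ from state $x$, satisfies $\lambda_\ell(x)/\alpha_\ell(t,x)\le e^y$. If no interval is named, it is $(0,T]$.

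**Theorem 3.2.** Let $y\to\infty$, and let $\varepsilon$ vary so that $\varepsilon y\to\theta\in[0,\infty)$.

(a) $y\,\mathbb P^h(\log W>e^y)\to\kappa(\theta)$.

(b) $\limsup y\,\mathbb P^h(X\text{ is not }y\text{-regular})\le\kappa(\theta)$.

(c) Let $\Pi$ be a finite set of pairs $(k,x)$ with $\beta_k(x)>0$ and $U_k(x)>\theta$. Let $I_{k,x}$ be the closed interval of length $y^{-2}$ with right endpoint $t_k+\varepsilon-U_k(x)/y$, and let $B_{k,x}=\{X=x\text{ throughout }I_{k,x}\}$. Then

$$y\,\mathbb P^h\Big(\bigcup_\Pi B_{k,x}\Big)\to\sum_\Pi\beta_k(x)(U_k(x)-\theta).$$

Moreover, there is a $c>0$ such that $\int_{I_{k,x}}\lambda^g(t,x)\,\mathrm dt\ge ce^y/y^2$ for all $(k,x)\in\Pi$ and all large $y$.

The proof is in Appendix A. If $\varepsilon=0$ and $\kappa>0$, part (a) gives $\mathbb E^g[W\log\log(e+W)]=\infty$. In particular, the Kullback–Leibler divergence of $\mathbb P^h$ from $\mathbb P^g$ is infinite.

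### 3.3. The constant

The mean rate of reaction $\ell$ in the conditioned process just before $t_k$ is

$$\bar\lambda_{k\ell}=\frac1p\sum_{x:\,x+\xi_\ell\in F_k}\mathbb P(A_{k-1},X(t_k)=x)\,\lambda_\ell(x)h_k(x+\xi_\ell).$$

Let $\bar a_k=\sum_\ell\bar\lambda_{k\ell}\xi_\ell\xi_\ell'$ be the corresponding infinitesimal covariance. It does not depend on $g$.

**Proposition 3.3.** We have $\kappa>0$ unless, $\mathbb P^h$-almost surely, $L_kX$ is constant on $[t_{k-1},t_k]$ for every $k$. In Example 2.3,

$$\kappa=\frac12\sum_{k=1}^n\operatorname{tr}\big[(L_ka_kL_k')^{-1}L_k\bar a_kL_k'\big].$$

In particular, $\kappa=\frac12\sum_km_k$ if $a_k=\bar a_k$ for all $k$.

*Proof.* Outside the excluded case, some feasible reaction sequence consistent with the data enters $F_k$ during $(t_{k-1},t_k]$, from a state $x\notin F_k$ by a reaction $\ell$. A feasible sequence can be carried out in any time interval with positive probability. Hence $\mathbb P(A_{k-1},X(t_k)=x)>0$. Also $h_k(x+\xi_\ell)>0$: this is trivial for $k=n$, and otherwise the remaining reactions before $t_k$ can be postponed to $(t_k,t_{k+1})$. So $\beta_k(x)>0$.

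In Example 2.3, $x+\xi_\ell\in F_k$ implies $U_k(x)=\frac12(L_k\xi_\ell)'\Sigma_k^{-1}L_k\xi_\ell$, which is zero when $x\in F_k$. Summing over $x$ and $\ell$ gives the trace formula. ∎

## 4. Simulation without resampling

For any event $B$, the variable $\min(\hat p_N/p,1)$ is at most $N^{-1}\sum_i(W\mathbf 1_{B^c})(X^i)+\sum_i\mathbf 1_B(X^i)$. Taking expectations gives

$$\mathbb E(1-\hat p_N/p)^+\ge\mathbb P^h(B)-N\,\mathbb P^g(B).\tag{4.1}$$

We call the left-hand side the *mean shortfall*. Since $\hat p_N$ is unbiased, it is half of $\mathbb E|1-\hat p_N/p|$.

**Theorem 4.1.** Let $N\to\infty$ and $\varepsilon\log\log N\to\theta\in[0,\infty)$. Then

$$\log\log N\cdot\left(1-\frac{\hat p_N}{p}\right)\to\kappa(\theta)\quad\text{in probability},$$

and $\log\log N\cdot\mathbb E(1-\hat p_N/p)^+\to\kappa(\theta)$.

*Proof.* Put $\Phi(z)=\mathbb P^h(W>z)=\mathbb E^g[W;W>z]$. By Theorem 3.2(a), both $\Phi(\sqrt N)$ and $\Phi(N^2)$ equal $(\kappa(\theta)+o(1))/\log\log N$.

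Split $\hat p_N/p=S_1+S_2+S_3$ according to whether $W(X^i)$ lies in $[0,\sqrt N]$, $(\sqrt N,N^2]$ or $(N^2,\infty)$. Then:

- $S_1$ has mean $1-\Phi(\sqrt N)$ and variance at most $N^{-1/2}$;
- $S_2\ge0$ has mean $\Phi(\sqrt N)-\Phi(N^2)=o(1/\log\log N)$;
- $S_3\ne0$ with probability at most $1/N$, by Markov's inequality.

This proves the first claim. The first item also bounds the mean shortfall above by $\Phi(\sqrt N)+N^{-1/4}$. Inequality (4.1) with $B=\{W>N^2\}$ bounds it below by $\Phi(N^2)-1/N$. ∎

The independence sampler proposes a path $\omega'\sim\mathbb P^g$ and moves to it from $\omega$ with probability $\min(1,W(\omega')/W(\omega))$.

**Theorem 4.2.** Let $\varepsilon=0$, and start the independence sampler at any path with $0<W<\infty$. After $N$ steps, its total variation distance from $\mathbb P^h$ is $(\kappa+o(1))/\log\log N$.

*Proof.* For large $N$, the chain can be in $\{W>N^2\}$ only if a proposal fell in that set. So the distance is at least $\Phi(N^2)-1/N$.

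For the upper bound, follow Roberts & Rosenthal (2011) and run a stationary copy with the same proposals and uniform variables. Suppose both current weights are at most $\sqrt N$. If the uniform variable is below $W(\omega')/\sqrt N$, both chains accept and merge. Otherwise $W(\omega')\le\sqrt N$, so both weights stay at most $\sqrt N$. Merging has probability at least $c/\sqrt N$ per step, where $c=\mathbb E^g\min(1,W)>0$. The distance is therefore at most $\Phi(\sqrt N)+e^{-c\sqrt N}$ for large $N$. ∎

## 5. Simulation with resampling

A particle that waits outside $F_k$ gains weight quickly, so resampling will copy it. We now determine how much this can achieve.

### 5.1. Particle schemes

**Definition 5.1.** A *particle* is a path up to the current time together with a positive weight. A *particle scheme* starts with finitely many particles at $x_0$, of total weight one, and alternates two steps.

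- *Propagation.* A time horizon is chosen using the history. The particles continue as independent guided processes until the horizon or the first reaction in any of them. Each weight is multiplied by the particle's factor $w$ over the elapsed interval.
- *Selection.* Each particle is replaced by a finite number of copies, possibly zero. Given the history, the expected total weight of its copies is at most its own weight. Leaving the system unchanged is allowed.

The scheme must reach time $T$ after almost surely finitely many steps. With final particles $(X^i,u_i)$, put $\hat p(B)=\sum_iu_i\mathbf 1_B(X^i)$. The output is $\hat p=\hat p(A_n)$. A selection is a *resampling* if some particle receives at least two copies.

This includes multinomial, systematic and adaptive resampling, auxiliary particle filters with any look-ahead function, splitting, and the discarding of particles.

Let $\mathcal C(N,K)$ be the class of schemes with at most $N$ particles at any time and at most $K-1$ resamplings. Let $\mathcal C(M)$ be the class of schemes whose expected total number of simulated reactions is at most $M$.

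**Theorem 5.2.** Consider either of the following limits:

(i) $N\to\infty$, with $K=K_N\ge1$ arbitrary, $\mathcal C=\mathcal C(N,K)$ and $y_*=\log\min(N,K\log N)$;

(ii) $M\to\infty$, with $\mathcal C=\mathcal C(M)$ and $y_*=\frac12\log M$.

If $\varepsilon y_*\to\theta\in[0,\infty)$, then

$$\lim\,y_*\inf_{\mathcal C}\mathbb E(1-\hat p/p)^+=\lim\,y_*\inf_{\mathcal C}\mathbb E|1-\hat p/p|=\kappa(\theta).$$

The proof rests on two nonasymptotic lemmas, which are proved in Appendix B.

### 5.2. The cost of waiting

**Lemma 5.3.** Every particle scheme satisfies $\mathbb E\,\hat p(B)\le\mathbb P(B)$ for all events $B$.

Now let $I$ be a closed subinterval of some $(t_{k-1},t_k)$, let $B=\{X=x\text{ throughout }I\}$, and let $R=\int_I\lambda^g(t,x)\,\mathrm dt>0$. For schemes in $\mathcal C(N,K)$,

$$\mathbb E\min(\hat p(B),1)\le\min\left\{e^{-R/(8N)},\ \frac{K(1+\log N)}{R}\right\}.$$

For schemes in $\mathcal C(M)$ and every $z>0$,

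$$\mathbb E\min(\hat p(B),1)\le\frac Mz+e^{-R^2/(8z)}.$$

For a finite union $B=\bigcup_jB_j$, we have $\min(\hat p/p,1)\le p^{-1}\hat p(A_n\setminus B)+p^{-1}\sum_j\min(\hat p(B_j),1)$. The first statement of the lemma therefore gives

$$\mathbb E(1-\hat p/p)^+\ge\mathbb P^h(B)-\frac1p\sum_j\mathbb E\min(\hat p(B_j),1).\tag{5.1}$$

### 5.3. A filter that attains the bound

The optimal error is attained by a guided particle filter that discards irregular paths.

> **Algorithm 1.** Guided particle filter with threshold $y$
>
> **Input:** $N$, $K$ and $y$. Put $s_j=jT/K$ and start $N$ particles at $x_0$.
>
> For $j=1,\dots,K$:
>
> 1. Run the particles as guided processes over $(s_{j-1},s_j]$. Discard a particle as soon as it contradicts an observation or ceases to be $y$-regular.
> 2. Set $G_j^i=w_{s_{j-1},s_j}(X^i)$ for the survivors and $G_j^i=0$ for the others. Let $\bar G_j=N^{-1}\sum_iG_j^i$. If $\bar G_j=0$, return $0$.
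> 3. If $j<K$, draw $N$ particles independently, with probabilities proportional to $G_j^i$.
>
> **Return** $\hat p=\bar G_1\cdots\bar G_K$.

This scheme belongs to $\mathcal C(N,K)$, each particle drawn in step 3 having weight $\bar G_1\cdots\bar G_j/N$. It simulates at most $NTe^y$ reactions on average.

**Lemma 5.4.** With $b=\exp\big((1+|\mathcal R|)Te^y/K\big)$, Algorithm 1 satisfies

$$\mathbb E|1-\hat p/p|\le\mathbb P^h(X\text{ is not }y\text{-regular})+\frac1p\sqrt{(1+b/N)^K-1}.$$

*Proof of Theorem 5.2.* It suffices to bound the mean shortfall from below and the mean absolute error from above.

*Lower bound.* Fix $\Pi$ as in Theorem 3.2(c) and take $y=y_*+5\log y_*$. Each event $B_{k,x}$ then has $R\ge c'e^{y_*}y_*^3$ for a constant $c'>0$.

In case (i), Lemma 5.3 gives the bound $\exp(-c'y_*^3/8)$ if $e^{y_*}=N$, and $O(y_*^{-3})$ if $e^{y_*}=K\log N$. In case (ii), the choice $z=My_*^2$ gives $y_*^{-2}+\exp(-c'^2y_*^4/8)$. All these bounds are $o(1/y_*)$, uniformly over $\mathcal C$. By (5.1) and Theorem 3.2(c),

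$$\liminf\,y_*\inf_{\mathcal C}\mathbb E(1-\hat p/p)^+\ge\sum_\Pi\beta_k(x)(U_k(x)-\theta).$$

The supremum of the right-hand side over $\Pi$ is $\kappa(\theta)$.

*Upper bound in case (i).* Run Algorithm 1 with $K'=\min(K,\lfloor N/\log^8N\rfloor)$ stages and

$$e^y=\frac{K'\log(N/K')}{2T(1+|\mathcal R|)}.$$

Then $b=\sqrt{N/K'}$, so $K'b/N\le\log^{-4}N$. The square root in Lemma 5.4 is thus $O(\log^{-2}N)=o(1/y_*)$.

If $K\le\sqrt N$, then $y=y_*+O(1)$. Otherwise $y_*\ge\frac12\log N$ and $y=y_*+O(\log\log N)$. So $y/y_*\to1$, and Theorem 3.2(b) finishes the proof.

*Upper bound in case (ii).* Take $N=\lfloor\sqrt M\rfloor$, $K=\lfloor\sqrt M/\log^4M\rfloor$ and $y=\log K$. The expected number of reactions is $o(M)$. Since $b$ is constant, the square root is $O(\log^{-2}M)$. Again $y/y_*\to1$, and Theorem 3.2(b) applies. ∎

In case (ii) we also have $NK=o(M)$. The result is therefore unchanged if the budget must pay for resampling as well.

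## 6. Fixed positive $\varepsilon$

### 6.1. Death model

The effect is present in the first experiment of Corstanje & van der Meulen (2023, Section 6.2.1). There, each of $50$ individuals dies at rate $1/2$, with $T=1$ and $\varepsilon=10^{-5}$. For the observation $v=30$ their tuning gives $a=50$. Then $p\approx0.114$, $\kappa\approx0.154$ and

$$\lambda^g(t,31)=15.5\exp\left(\frac1{100(1+\varepsilon-t)}\right).$$

Let $B$ be the event that $X(t)=31$ whenever $1/1400\le1+\varepsilon-t\le1/1300$. The guided rate integrates to at least $15.5\,e^{13}(1/1300-1/1400)>376$ over this interval. Hence $\mathbb P^g(B)<10^{-163}$.

Under $\mathbb P^h$, the twenty death times are independent with density $e^{-t/2}/(2-2e^{-1/2})$. This density lies between $0.7707$ and $0.772$ for $t\ge1-1/1300$. The event $B$ requires one death after the interval and nineteen before it, so

$$\mathbb P^h(B)\ge20\cdot0.7707\left(\frac1{1400}-10^{-5}\right)\left(1-\frac{0.772}{1300}\right)^{19}>0.0107.$$

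By (4.1), **the mean shortfall of $\hat p_N$ exceeds 1% for every $N\le10^{150}$**. In contrast, the fraction of $20\,000$ unguided paths that end at $30$ has relative standard deviation below 2%, and hence mean shortfall below 1%.

For resampling, use the range $[1/3000,1/2900]$ instead. The same computation gives $\mathbb P^h(B)>0.0049$ and $R>7\cdot10^8$. By (5.1) and Lemma 5.3 with $z=4\cdot10^{15}$, every scheme in $\mathcal C(10^{11})$ has mean shortfall above 0.4%.

### 6.2. Infinite state spaces

If $\mathbb S$ is finite and $\varepsilon>0$ is fixed, $W$ has finite variance, so the rate $N^{-1/2}$ eventually takes over. On an infinite state space, a polynomial rate may require both a positive $\varepsilon$ and resampling.

**Proposition 6.1.** Let $n=1$, and let $g$ be given by (1.1) with $\varepsilon>0$ fixed.

(a) Suppose the nonzero rates are bounded away from zero. Suppose also that for every $j\ge1$ some feasible sequence of $O(j)$ reactions leads from $x_0$ to $F_1$ and contains a reaction that lowers $U_1$ by at least $j$. Then, for some $C$ and all large $N$,

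$$\mathbb E(1-\hat p_N/p)^+\ge\exp\big(-(\log\log N)^C\big).$$

(b) Suppose $\mathbb Ee^{cX^*}<\infty$ for all $c$. Then, for every $\eta\in(0,\frac12)$, Algorithm 1 can be tuned to lie in $\mathcal C(M)$ and to have mean relative error $O(M^{-1/2+\eta})$.

*Proof.* (a) Let $x$ be the state from which the distinguished reaction fires, and let $B=\{X=x\text{ on }[T/3,2T/3]\}$. The rates along the sequence are bounded by a polynomial in $j$. Following it up to $x$ before time $T/3$ and completing it after time $2T/3$ gives $\mathbb P^h(B)\ge\exp(-j^{C'})$ for large $j$. On the other hand, $\mathbb P^g(B)\le\exp(-ce^{j/(T+\varepsilon)})$ for some $c>0$. Apply (4.1) with $j=\lceil2(T+\varepsilon)\log\log N\rceil$.

(b) Here $|\log\alpha_\ell(t,x)|\le C(1+|x|)$. A path that is not $y$-regular therefore has $1+X^*\ge y/C'$, which has probability $O(e^{-cy})$ for every $c$. Apply Lemma 5.4 with $K=e^y=\lfloor M^\eta\rfloor$ and $N=\lfloor M^{1-\eta}/T\rfloor$. ∎

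Both parts apply to the gene expression model of Corstanje & van der Meulen (2023) when the mRNA count is observed. For (a), begin with a suitable multiple of $j$ transcriptions, followed by as many degradations. For (b), the number of transcriptions is Poisson. Given that number, the number of translations is dominated by a Poisson variable whose mean is linear in it.

## 7. Discussion

The fraction of guided paths that meet the data does not measure the accuracy of a Gaussian guiding function. That fraction can equal one while the error decays like $1/\log\log N$. Guiding can still be far better than forward simulation when $p$ is tiny and moderate accuracy suffices, but further computation then buys very little.

Corstanje & van der Meulen (2023, Remark 4.7) suggest tuning $a$ so that the simulated weights are large. The expected weight is $p$ for every $a$. Theorem 4.1 explains why the criterion is nevertheless informative: the simulated mean typically lies below $p$, by an amount that depends on $a$.

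Our results concern exact observations and exact simulation of the guided rates. They do not cover the implementation of Golightly & Sherlock (2019), which freezes the rates between reactions. Nor do they cover the proposal of Golightly & Wilkinson (2015), whose rates grow only like $1/(T-t)$, or moves that alter the past of a particle. Theorem 5.2 shows that for $\varepsilon=0$ and $\kappa>0$, a polynomial rate cannot be obtained by selection alone.

## Appendix A. Proof of Theorem 3.2

Choose $\Gamma(x)=C(1+|x|)^q$ so that it bounds $\lambda(x)$, and also bounds $U_k(z)$ and $2|\rho_\varepsilon(t,z)|$ for $z=x$ and $z=x+\xi_\ell$. For $t\in[t_{k-1},t_k)$ we then have

$$\left|\log\alpha_\ell(t,x)-\frac{U_k(x)-U_k(x+\xi_\ell)}{\varepsilon+t_k-t}\right|\le\Gamma(x).\tag{A.1}$$

Throughout, $y$ is large.

**Step 1: a likely event.** Put $\delta=y^{-2/3}$ and $J=\bigcup_k(t_k-\delta,t_k]$. Let $D$ be the event that

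- $\Gamma(X(t))\le y^{1/10}$ for all $t\le T$;
- at most $y$ reactions occur in $[0,T]$;
- at most one reaction occurs in $J$, and none in $\bigcup_k(t_k-y^{-2},t_k]$.

The first condition fails with probability $o(1/y)$ by (2.1b). Until it fails, the reaction times can be realised as a subset of a Poisson process of rate $y^{1/10}$. That process has more than $y$ points in $[0,T]$ with probability $o(1/y)$. It violates the third condition with probability at most

$$(ny^{1/10}\delta)^2+ny^{1/10-2}=O(y^{-17/15}).$$

Hence $\mathbb P^h(D^c)\le\mathbb P(D^c)/p=o(1/y)$.

**Step 2: bounds on $D\cap A_n$.** On this event there are two possibilities. The path may lie in $F_k$ throughout $[t_k-\delta,t_k]$ for every $k$, in which case we put $Y=0$. Otherwise this fails for exactly one $k$. The path then stays at some $x\notin F_k$ on $[t_k-\delta,t_k-S)$ and jumps into $F_k$ at time $t_k-S$, where $y^{-2}\le S<\delta$. In that case put $Y=U_k(x)/(\varepsilon+S)$. In both cases $Y\le y^{21/10}$.

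For $t\in[t_{k-1},t_k-\delta]$, inequality (A.1) gives $|\log\alpha_\ell|\le2y^{23/30}$ along the path. For $t\in(t_k-\delta,t_k)$ it gives $\log\alpha_\ell\le Y+y^{1/10}$, because $U_k\ge0$. A reaction fired in the latter interval ends in $F_k$, so it also has $\log\alpha_\ell\ge-y^{1/10}$. Consequently

$$\lambda^g(t,X(t))\le e^{Y+y^{4/5}}\ \text{ for all }t<T,\qquad\frac{\lambda_\ell}{\alpha_\ell}\le e^{y^{4/5}}\ \text{ for every fired reaction}.\tag{A.2}$$

Since at most $y$ reactions are fired, we also have

$$\left|\log W-\int_0^T\lambda^g(t,X(t))\,\mathrm dt\right|\le y^4.\tag{A.3}$$

**Step 3: the last reaction.** Let $y'/y\to1$. For $x\notin F_k$, let $E_{k,x}(y')$ be the event that $A_n$ holds and that the last reaction before $t_k$ is fired from $x$, at a time $t_k-S$ with $S<\delta$ and $U_k(x)/(\varepsilon+S)>y'$. By the compensation formula and the Markov property,

$$\mathbb P(E_{k,x}(y'))=\int_0^{\delta\wedge(U_k(x)/y'-\varepsilon)^+}f_k(s,x)\,\mathrm ds,$$

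where

$$f_k(s,x)=\mathbb P(A_{k-1},X(t_k-s)=x)\sum_{\ell:\,x+\xi_\ell\in F_k}\lambda_\ell(x)\,e^{-s\lambda(x+\xi_\ell)}h_k(x+\xi_\ell).$$

As $s\downarrow0$, we have $f_k(s,x)\to p\beta_k(x)$. Therefore

$$y\,\mathbb P^h(E_{k,x}(y'))\to\beta_k(x)(U_k(x)-\theta)^+.\tag{A.4}$$

The left-hand side is at most $2p^{-1}\Gamma(x)^2\,\mathbb P(X^*\ge|x|)$, which is summable over $x$ by (2.1b). By dominated convergence,

$$y\sum_{k}\sum_{x\notin F_k}\mathbb P^h(E_{k,x}(y'))\to\kappa(\theta).\tag{A.5}$$

**Step 4: upper bounds.** Take $y'=y-2y^{4/5}$. A path in $D\cap A_n$ that lies in no $E_{k,x}(y')$ has $Y\le y'$. By (A.2) it is $y$-regular, and by (A.3) it satisfies

$$\log W\le Te^{y-y^{4/5}}+y^4\le e^y.$$

Step 1 and (A.5) now give (b) and the upper bound in (a).

**Step 5: lower bounds.** For $(k,x)\in\Pi$, the interval $I_{k,x}$ lies in $(t_k-\delta,t_k)$. On $D\cap A_n$, the event $B_{k,x}$ coincides with $E_{k,x}(y)$, and these events are disjoint. The limit in (c) follows from (A.4) and Step 1.

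Since $\beta_k(x)>0$, some reaction $\ell$ with $\lambda_\ell(x)>0$ leads from $x$ into $F_k$. For $t\in I_{k,x}$, inequality (A.1) gives

$$\log\alpha_\ell(t,x)\ge\frac{U_k(x)}{U_k(x)/y+y^{-2}}-\Gamma(x)\ge y-\frac1{U_k(x)}-\Gamma(x).$$

This proves the rest of (c).

Finally, apply (c), Step 1 and (A.3) with $\tilde y=y+3\log y$ in place of $y$. On the corresponding event $D\cap A_n\cap B_{k,x}$,

$$\log W\ge c\,e^yy^3/\tilde y^2-\tilde y^4>e^y.$$

Hence $\liminf y\,\mathbb P^h(\log W>e^y)\ge\sum_\Pi\beta_k(x)(U_k(x)-\theta)$. Taking the supremum over $\Pi$ completes the proof of (a). ∎

## Appendix B. Proofs for Section 5

### Proof of Lemma 5.3

All supermartingales below are indexed by the steps of the scheme. They are nonnegative, so optional stopping applies at every almost surely finite stopping time. Inserting a deterministic time among the horizons, followed by a trivial selection, does not change the law of the output.

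**Step 1: mean weights.** For an event $B$ and a path $\omega$ on $[0,t]$, let $f_t(\omega)$ be the probability of $B$ when $\omega$ is continued under $\mathbb P$. We claim that $\sum_iu_if_t(X^i)$ is a supermartingale.

For a selection step this holds by definition. For a propagation step starting at time $t$, fix a particle and condition on the first reaction times of the other particles. The step then ends at a time $\sigma$ that is the minimum of a constant and the particle's own first reaction time. The comparison of densities behind (2.1) and the strong Markov property give

$$\mathbb E^g[w_{t,\sigma}f_\sigma]\le\mathbb E[f_\sigma]=f_t.$$

This proves the claim, and hence $\mathbb E\,\hat p(B)\le\mathbb P(B)$.

**Step 2: waiting particles.** Write $I=[s,t]$ and $r(\tau)=\lambda^g(\tau,x)$. Call a particle *waiting* at time $\tau\in I$ if its path equals $x$ on $[s,\tau]$. Let $\nu(\tau)$ be the number of waiting particles and $Z(\tau)$ their total weight, with $Z(s)$ and $Z(t)$ evaluated when those times are first reached.

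By Step 1, $\mathbb EZ(s)\le1$, and the conditional mean of $\hat p(B)$ at time $t$ is at most $Z(t)$. By concavity,

$$\mathbb E\min(\hat p(B),1)\le\mathbb E\min(Z(t),1).\tag{B.1}$$

Once $\nu$ vanishes it stays zero. So $\nu\ge1$ throughout $I$ on the event $\{Z(t)>0\}$.

**Step 3: a supermartingale.** Put

$$H(\tau)=\int_s^\tau\frac{r(\tau')}{\nu(\tau')}\mathbf 1\{\nu(\tau')\ge1\}\,\mathrm d\tau'.$$

We show that $\sqrt Z\,e^{H/8}$ is a supermartingale. For a selection step this follows from Jensen's inequality.

Consider a propagation step with $\nu\ge1$ waiting particles, which carry fractions $q_1,\dots,q_\nu$ of $Z$. Condition on the first reaction times of the other particles. Measure time by the integral $\varrho$ of $r$ from the start of the step. The step ends at a fixed value $\varrho_1$ unless a waiting particle reacts earlier.

On this clock each waiting particle reacts at rate one, and then ceases to be waiting. Until a reaction occurs, all waiting weights are multiplied by a common factor that is at most $e^\varrho$, and $H$ increases by $\varrho/\nu$. Put $\gamma=\nu-\frac12-\frac1{8\nu}$. The expected factor by which $\sqrt Z\,e^{H/8}$ changes is at most

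$$e^{-\gamma\varrho_1}+\int_0^{\varrho_1}e^{-\gamma\varrho}\,\mathrm d\varrho\ \sum_{i=1}^\nu\sqrt{1-q_i}.$$

Since $\sqrt{1-q}\le1-q/2-q^2/8$ and $\sum_iq_i^2\ge1/\nu$, the sum is at most $\gamma$. The factor is therefore at most one, and

$$\mathbb E\big[\sqrt{Z(t)}\,e^{H(t)/8}\big]\le1.\tag{B.2}$$

**Step 4: the three bounds.** We use (B.1) and $\min(Z,1)\le\sqrt Z$.

If $\nu\le N$, then $H(t)\ge R/N$ on $\{Z(t)>0\}$. So (B.2) gives the bound $e^{-R/(8N)}$.

Between two resamplings $\nu$ does not increase, and it drops by one whenever a waiting particle reacts. For a scheme in $\mathcal C(N,K)$, the sum of $1/\nu(\tau-)$ over these reaction times $\tau$ is therefore at most $K(1+\log N)$. The reactions occur at rate $r\nu$, so the mean of this sum is

$$\mathbb E\int_Ir\,\mathbf 1\{\nu\ge1\}\,\mathrm d\tau\ge R\,\mathbb P(Z(t)>0).$$

This gives the bound $K(1+\log N)/R$.

For a scheme in $\mathcal C(M)$, let $Q=\int_Ir\nu\,\mathrm d\tau$. Its mean is the expected number of reactions of waiting particles, so $\mathbb P(Q>z)\le M/z$. On $\{Z(t)>0\}$, the Cauchy–Schwarz inequality gives $R^2\le QH(t)$. By (B.2),

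$$\mathbb E\big[\sqrt{Z(t)}\,;\,Q\le z\big]\le e^{-R^2/(8z)}.$$

Adding the two contributions proves the last bound. ∎

### Proof of Lemma 5.4

Put $\Delta=T/K$, and let $G$ be the factor $G_j^i$ of a particle started from any state. By (2.1), $\mathbb E^gG\le1$ and $\mathbb E^gG^2=\mathbb EG$.

For a $y$-regular path with $m$ reactions in the stage, the product of $w$ and the $\mathbb P$-density of the path is at most $\exp(\Delta e^y)\,e^{my}$. Integrating over the reaction times and summing over the types gives

$$\mathbb E^gG^2\le\exp(\Delta e^y)\sum_{m\ge0}\frac{(|\mathcal R|\Delta e^y)^m}{m!}=b.$$

The rest is the standard martingale decomposition (Del Moral, 2004). Let $\phi_j(x)$ be the $\mathbb P$-probability, starting from $x$ at time $s_j$, that the path is $y$-regular and meets all observations on $(s_j,T]$. Put $\pi_0=1$, $\pi_j=\bar G_1\cdots\bar G_j$ and

$$\mu_0=\phi_0(x_0),\qquad\mu_j=\frac{\pi_{j-1}}N\sum_{i=1}^NG_j^i\,\phi_j(X^i(s_j)).$$

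Then $\mu_K=\hat p$ and $\mu_0=p\,\mathbb P^h(X\text{ is }y\text{-regular})$.

Condition on the history up to the end of stage $j-1$, before resampling. The $N$ summands in $\mu_j$ are then independent and identically distributed. By (2.1), $\mu_j$ has conditional mean $\mu_{j-1}$. Since $\phi_j\le1$, its conditional variance is at most $\pi_{j-1}^2b/N$. In the same way, $\mathbb E\pi_j^2\le(1+b/N)\,\mathbb E\pi_{j-1}^2$. Hence

$$\operatorname{Var}\hat p\le\frac bN\sum_{j=0}^{K-1}(1+b/N)^j=(1+b/N)^K-1.$$

The lemma follows from $\mathbb E|p-\hat p|\le p-\mu_0+\sqrt{\operatorname{Var}\hat p}$. ∎
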